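# Nonholonomic directional pursuit of a blind evader: The sharp steering threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Krstić recently obtained global directional capture of a unicycle, that is, finite-time interception from astern with aligned headings. They treat the evader's steering as a bounded external signal and impose no prescribed limit on the pursuer's. We determine how much steering authority the task requires when the speeds $v_{\rm p}>v_{\rm e}$ are constant. The pursuer observes the motion exactly and may randomize. The evader is blind: its steering is an arbitrary bounded signal, independent of the pursuer's random choices. Let $K$ be the ratio of the pursuer's turning-rate limit to the evader's, and let $\mu=1-v_{\rm e}/v_{\rm p}$. The threshold is
$$K_\star=\tfrac12\big(\mu+\sqrt{1+\mu^2}\big).$$
For $K>K_\star$, directional capture is achieved almost surely, in finite expected time, from every initial configuration with positive range. For $K<K_\star$, a random preprogrammed maneuver prevents it forever with probability arbitrarily close to one. No deterministic pursuer can guarantee it when $K<2K_\star$. Below $K_\star$, every accuracy $r>0$ remains attainable, and the minimax expected time is $(\log(1/r))^{\Theta(1/K)}$ as $r\to0$. Exact capture at $K=K_\star$ is left open.

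## 1. Introduction

Directional pursuit, introduced by Krstić [2], asks a forward-moving pursuer to reach a maneuvering evader in finite time while the bearing and line-of-sight angles tend to zero. Wang and Krstić [1] solved this problem globally, for every evader steering signal with a known bound. Their pursuer's steering is bounded along each trajectory but obeys no limit fixed in advance, and they list actuator constraints as future work.

We find the critical steering limit for vehicles of constant speed. As in [1], the evader's steering is an external signal. Against a deterministic pursuer such a signal is as strong as a feedback, since the pursuer's response can be computed beforehand. Against a randomizing pursuer it is strictly weaker, and the threshold falls by at least a factor of two.

**Related work.** The classical criteria for two cars concern an evader that sees the pursuer. A faster pursuer can force point capture from all configurations exactly when $K\ge v_{\rm e}/v_{\rm p}$ [4]. If $K\ge v_{\rm p}/v_{\rm e}$, it can follow the evader's trail [3], which ends in an aligned encounter. Conditions for exact interception in linearized games with perfect information are given in [5]. Recent work treats turn-limited capture with a positive radius and no alignment [6], and underway docking [7].

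Randomized play against a preprogrammed target goes back to aiming games [8] and mixed-strategy guidance [9, 10]. There the pursuer's information is delayed or noisy, and the object of study is the hit probability of one shot. Here the information is exact, the steering is scarce, and the miss must vanish in both position and heading. We know of no earlier threshold for this problem.

**The work that we advance.** The analysis in [1] stretches the last instants before capture onto an infinite horizon, on which the disturbance is integrable. Under a steering limit, the errors must be divided by powers of the time-to-go, and the disturbance no longer decays. We recover a budget of another kind. If the capture time is random, the unpredicted part of any bounded signal is square summable across scales.

**Contributions.** The results assume constant speeds $v_{\rm p}>v_{\rm e}$, exact observations and a blind evader.

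- For $K>K_\star$, a randomized strategy achieves global directional capture almost surely, with no earlier contact (Theorem 1).
- For $K<K_\star$, a random signal defeats all strategies with probability arbitrarily close to one. For $K<2K_\star$, each deterministic strategy is held off by a fixed margin (Theorem 2).
- For $0<K<K_\star$, the minimax time to reach accuracy $r$ lies between two powers of $\log(1/r)$, both with exponents of order $1/K$ (Theorem 3).

**Relation to earlier techniques.** Deliberately biased guidance appears in [9, 10]. Drucker [11] and Qiao and Valiant [12] predict an adversarial sequence on one randomly chosen window; a pursuer must survive every scale preceding its capture time. Heavy-tailed evasion also produces a logarithm in the hunter and rabbit game [13]. Lemma 4 is a standard square-function estimate, as in [14]. Lemmas 5 and 6 use Riesz's rising-sun argument [15], and Lemma 6 also uses the slope-increment idea of [16]. The contractive norm in Lemma 1 is a set-induced Lyapunov function in the sense of [17].

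## 2. Problem statement

The vehicles obey
$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=\omega_i,\qquad i\in\{{\rm p},{\rm e}\},$$
with constant speeds $v_{\rm p}>v_{\rm e}>0$ and limits $|\omega_{\rm e}|\le\omega_M$, $|\omega_{\rm p}|\le K\omega_M$, where $K>0$. Choose units with $v_{\rm p}=\omega_M=1$. Write $a=v_{\rm e}$, $\mu=1-a$, $u=\omega_{\rm p}$ and $w=\omega_{\rm e}$.

As in [1], $\rho$ is the range, and $\delta$ and $\gamma$ are the angles from the evader's and the pursuer's headings to the line of sight. We read these angles modulo $2\pi$. Let $(x,y)$ be the pursuer's position in the evader's frame, and let $\theta=\theta_{\rm p}-\theta_{\rm e}\in(-\pi,\pi]$. Then
$$\dot x=\cos\theta-a+wy,\qquad \dot y=\sin\theta-wx,\qquad \dot\theta=u-w. \tag{1}$$
The mismatch $D=\rho+|\theta|$ is Lipschitz in time with constant $3+K$.

A *signal* is a measurable function $w$ with $|w|\le1$. A *strategy* is a measurable map from a random seed and a signal to a control $|u|\le K$, such that $u$ on $[0,t]$ depends only on the seed and on $w$ on $[0,t]$. The evader is *blind*: its signal is fixed, or random and independent of the seed. The signal may be chosen with full knowledge of the strategy.

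**Problem statement.** *Directional capture* occurs at $T<\infty$ if $\rho>0$ on $[0,T)$ and $(\rho,\delta,\gamma)\to0$ as $t\to T^-$. Equivalently, $T$ is the first zero of $\rho$ and $D(T)=0$, because (1) then gives $(x,y)=(-\mu(T-t),0)+o(T-t)$. Put $T_r=\inf\{t:D(t)\le r\}$.

- **(P1)** For which $K$ does some strategy achieve directional capture almost surely against every signal?
- **(P2)** Otherwise, how does $V(r)=\inf_{\rm strategies}\sup_w\mathbb E\,T_r$ grow as $r\to0$?

Below, $C$ and $c$ denote positive constants that may depend on $a$, $K$ and the design parameters already fixed.

**Terminal variables.** For $\tau=T-t>0$, define
$$\zeta(t,T)=-\Big(\frac{y(t)+\tau\theta(t)}{\tau^2},\frac{\theta(t)}\tau\Big),\qquad E(t,T)=\int_0^1(a\sigma,1)\,w(T-\sigma\tau)\,d\sigma .$$
A full turn $w\equiv1$ gives $E=g:=(a/2,1)$. Let $\|\cdot\|$ be the norm on $\mathbb R^2$ whose unit ball is
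$$P=\Big\{\int_0^1(\sigma,1)f(\sigma)\,d\sigma:\ |f|\le1\Big\}.$$
To leading order, capture at $T$ requires $\|\zeta+E\|\le K$ (Lemma 2). The threshold enters through the identity $\|g\|=2K_\star$ (Lemma 1). The predicted capture time is $\hat T(t)=t-x(t)/\mu$.

**The dilated model.** Fix $q\in[1/2,1)$, a time $T\in[0,1]$ and a signal on $[-2,1]$. Put $\tau_j=q^j$, and call $[T-\tau_j,T-\tau_{j+1}]$ *step $j$*. Let $M_j$ be the mean of $w$ on step $j-1$, and set
$$A={\rm diag}(q^{-2},q^{-1}),\qquad b=A\int_q^1(\sigma,1)\,d\sigma,\qquad F_j=E(T-\tau_j,T)-M_jg .$$
Thus $F_j$ is the error made by extrapolating the evader's latest turning rate, and $|F_j|\le3$. The model is
$$Z_{j+1}=AZ_j-bu_j+e_j,\qquad Y_j=Z_j-F_j,\qquad j\ge0. \tag{2}$$
Here $Z_j$ stands for the true steering demand $\zeta+E$, $Y_j$ for its observable forecast, and $e_j$ for modeling errors. The *innovation*
$$d_j:=AF_j-F_{j+1}=A\int_q^1(a\sigma,1)\,w(T-\sigma\tau_j)\,d\sigma-M_jAg+M_{j+1}g \tag{3}$$
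is known at the end of step $j$. Its second component is $(M_{j+1}-M_j)/q$.

Given a tolerance $\varepsilon\in(0,1)$, an *alarm set* is a nonrandom set $\mathcal A$ with
$$\{j\ge0:|d_j|>2\varepsilon\}\subset\mathcal A\subset\{j\ge0:|d_j|>\varepsilon/2\}.$$
A *rule* chooses $u_j\in[-K,K]$ from a seed, the observations $Y_0,\dots,Y_j$, and $\mathcal A\cap[0,j)$.

A rule *holds for $n\le\infty$ steps with odds $(p_1,p_2)$* if every signal admits a measurable set of times $T\in[0,1]$, of measure at least $p_1$, on which
$$\mathbb P\big(\|Z_j\|\le K\text{ for all }j\le n\big)\ge p_2 .$$
This must be true for every alarm set, every $|Z_0|\le\varepsilon$, and all errors $|e_j|\le\varepsilon$, where $e_j$ may depend on $u_0,\dots,u_j$. Lemma 3 converts such a rule into a global strategy for the nonlinear vehicles.

## 3. Directional pursuit above the threshold

**Theorem 1.** *Let $K>K_\star$. There are a strategy and a constant $C=C(a,K)$ with the following property. For every initial configuration with $\rho_0>0$ and every signal, directional capture occurs almost surely, at a time $T$ with*
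$$\mathbb E\,T\le C(1+\rho_0).$$

Three remarks precede the proof.

**Remark 1 (Comparison with the classical criteria).** We have $K_\star<1$ whenever $v_{\rm p}<4v_{\rm e}$, so the pursuer may turn more slowly than the evader. For $v_{\rm p}=1.2\,v_{\rm e}$, the terminal speed ratio in the pursuit simulations of [1], $K_\star=(1+\sqrt{37})/12\approx0.59$. Trail following needs $K\ge1.2$. Even unaligned global capture of a sighted evader needs $K\ge5/6$.

**Remark 2 (The factor one half).** An unannounced full turn changes the demand by $\pm g$, which has norm $2K_\star$. A pursuer that happens to be at $\mp g/2$ needs only $K_\star$ both before and after the turn begins. Our pursuer therefore wanders at random through the states from which it can still recover.

A reversal from $w=1$ to $w=-1$ is a surprise twice as large. Lemma 5 shows that a fixed fraction of capture times meets no such oversized surprise after a long calm stretch, whatever the signal.

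**Remark 3 (Scope).** Unlike the feedback of [1], the strategy has memory, and its switching times accumulate at capture. The constant $C$ given by the proof is very large. The theorem locates the limit of what is possible and is not a tuned guidance law.

**Proof of Theorem 1.** By Lemma 3, it suffices to find a rule that holds for infinitely many steps with positive odds.

**1. Parameters.** Choose $\eta\in(0,1)$ with
$$K_1:=K_\star(1+2\eta)(1+\eta)^2<K,$$
and take $\varepsilon_0,c_0$ from Lemma 5. By Lemma 1(iii), we can choose $q$ and then $\lambda$ so close to $1$ that $2(1-q)<\varepsilon_0$ and
$$\|Ap\|\le(1+\eta)\|p\|,\qquad \|p\|\le\|p\|_*\le(1+\eta)\|p\|.$$
That lemma also supplies a feedback $\phi$ with
$$|\phi(p)|\le\|p\|_*,\qquad \|Ap-b\phi(p)\|_*\le\lambda\|p\|_* . \tag{4}$$
Put $K_2=(K+K_1)/2$ and $\nu=(1-\lambda)(K-K_1)/12$. Then
$$K_2+3\nu\le K,\qquad \lambda(K_2+3\nu)+2\nu\le K_2,\qquad K_1+\frac{6\nu}{1-\lambda}=K_2. \tag{5}$$
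Finally, take an integer $L$ large and then $\varepsilon$ small, so that
$$q^L\le c_0/2,\qquad \lambda^LK\le\nu,\qquad 2q^{2L}+4L\varepsilon+2(1-q)\le\varepsilon_0, \tag{6}$$
$$|p|\le\frac{2\varepsilon}{1-q}+12q^L\ \Longrightarrow\ \|p\|_*\le\nu. \tag{7}$$

**2. The rule.** Call step $j$ *active* if $j<L$ or $j\in\mathcal A$, and *quiet* otherwise. The *filter is on* at step $j$ if the steps $j-2L,\dots,j-1$ are all quiet.

At each step, draw an independent proposal $\tilde u_j$ uniformly from $[-K,K]$. If the filter is on and $\|AY_j-b\tilde u_j\|_*>K_2$, apply $\phi(Y_j)$, clipped to $[-K,K]$. Otherwise apply $\tilde u_j$.

An *onset* is an active step at which the filter is on.

**3. Favorable capture times.** Apply Lemma 5 to a primitive $W$ of $w$, and remove $[0,c_0/2]$ from the resulting set. By Lemma 4 and Markov's inequality, removing a further set of measure at most $c_0/4$ ensures $\#\mathcal A\le N_0$, where $N_0$ is independent of $w$. Fix $T$ in the remaining set, which has measure at least $c_0/4$.

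Let $o$ be an onset and put $\ell=\tau_{o-2L}$. Then $\ell\le q^L\le T$. By (3), the means of $w$ on steps $o-2L,\dots,o-1$ are within $4L\varepsilon$ of $M_o$. For $\tau\le\ell$, split $[T-\tau,T]$ into its part after $T-\tau_o$, whole steps, and at most one partial step. This gives
$$|W(T)-W(T-\tau)-M_o\tau|\le\big(2q^{2L}+4L\varepsilon+2(1-q)\big)\ell\le\varepsilon_0\ell .$$
Lemma 5 and Lemma 1(ii) now yield
$$\boxed{\ \|F_o\|\le2K_\star(1+2\eta)\quad\text{at every onset }o.\ } \tag{8}$$

Iterating (3) gives
$$AF_j=\sum_{i=0}^{k-1}A^{-i}d_{j+i}+A^{-k}AF_{j+k}.$$
If steps $j,\dots,j+k-1$ are quiet, the sum has length at most $2\varepsilon/(1-q)$. Using (7), (8) and $\|A^{-1}p\|\le\|p\|$, we obtain
$$\|F_j\|_*,\ \|AF_j\|_*\le\nu\quad\text{if steps }j,\dots,j+L-1\text{ are quiet}, \tag{9}$$
$$\|AF_j\|_*\le2K_1+\nu\quad\text{if }o-L\le j\le o\text{ for an onset }o. \tag{10}$$

**4. Finitely many good proposals suffice.** For an onset $o$, call $o-2L,\dots,o$ its *approach*. Different approaches are disjoint. A step outside the approaches is a *cruise* step if the filter is on, and a *recovery* step if it is off. This classification is nonrandom.

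Put $X_j=Z_j-F_j/2$. Call the proposal *good* if
$$\|b\|_*\,|\tilde u_j-\phi(Z_j)|\le\nu\ \text{ at a recovery step},\qquad \|b\|_*\,|\tilde u_j-\phi(X_j)|\le\nu\ \text{ at an approach step}.$$
Every proposal at a cruise step is good.

We claim that, as long as the proposals are good,
$$\|Z_j\|_*\le K_2+2\nu \tag{11}$$
at every step. This holds at $j=0$ by (7).

*Recovery.* The proposal is applied. By (4) and (5),
$$\|Z_{j+1}\|_*\le\lambda(K_2+2\nu)+2\nu\le K_2 .$$

*Cruise.* Steps $j,\dots,j+L-1$ are quiet, since otherwise $j$ would belong to an approach. By (9), $\|Y_j\|_*\le K_2+3\nu\le K$, so no clipping occurs. Whichever control the filter selects, $\|AY_j-bu_j\|_*\le K_2$. Hence
$$Z_{j+1}=(AY_j-bu_j)+AF_j+e_j$$
satisfies (11).

*Approach.* At its first step, $\|X_j\|_*\le K_2+3\nu$ by (9). A good proposal satisfies
$$\|AX_j-b\tilde u_j\|_*\le\lambda\|X_j\|_*+\nu .$$
If it is applied and $j<o$, then $X_{j+1}=AX_j-b\tilde u_j+e_j+d_j/2$, and so $\|X_{j+1}\|_*\le\lambda\|X_j\|_*+3\nu$. Thus $\|X_j\|_*\le K_2+3\nu$ persists. By (6), $\|X_j\|_*\le4\nu/(1-\lambda)$ once $j\ge o-L$.

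It remains to check that good proposals are applied and that (11) persists. The two vectors
$$AY_j-b\tilde u_j=(AX_j-b\tilde u_j)-\tfrac12AF_j,\qquad AZ_j-b\tilde u_j=(AX_j-b\tilde u_j)+\tfrac12AF_j$$
both have $\|\cdot\|_*$-norm at most $K_2$. Indeed, for $j<o-L$, (9) bounds them by $\lambda(K_2+3\nu)+2\nu$. For $o-L\le j\le o$, (10) bounds them by $K_1+6\nu/(1-\lambda)$. Both bounds are at most $K_2$ by (5). The bound on the first vector shows that the filter accepts the proposal, and the bound on the second gives (11) at step $j+1$.

**5. The odds.** Each recovery or approach step lies within $2L$ steps of an active one. There are therefore at most $N_1=3L+(4L+1)N_0$ of them.

At such a step, if the earlier proposals were good, the target $\phi(Z_j)$ or $\phi(X_j)$ lies in $[-K,K]$ and is determined before the draw. The proposal is then good with conditional probability at least $p_0=\min\{1,\nu/(2K\|b\|_*)\}$. The rule thus holds for infinitely many steps with odds $(c_0/4,\ p_0^{N_1})$. ∎

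## 4. Blind evasion below the threshold

The evader superposes turns of many different durations. A given time is likely to fall inside a turn, but a turn of any particular scale is unlikely. A pursuer that is too slow to react must commit itself before the turn begins, and it will usually choose the wrong scale.

**Theorem 2.** *Let $\rho_0>0$.*

1. *If $K<K_\star$, then for every $\varepsilon>0$ there is a random piecewise constant signal, with values in $\{-1,0,1\}$, against which every strategy has $\mathbb P(T_0<\infty)\le\varepsilon$.*

2. *Let $N\ge1$ be an integer with $NK<K_\star$. For each large integer $n$, put $h=2^{-12Nn}$. There is a random piecewise constant signal such that, for every initial configuration, every strategy and every $S\ge1$,*
$$\mathbb P\Big(\min_{h\le t\le S}D(t)\le h^3\Big)\le C(a,K,N)\,S\,n^{-N/2}. \tag{12}$$

3. *If $K<2K_\star$, there is $r>0$ such that every deterministic strategy has $T_r=\infty$ against some piecewise constant signal.*

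**Proof.** We begin with statement 2.

**1. A multiscale Markov signal.** Put $p=n^{-1/2}$ and $s_i=2^{-3ni}h/2$ for $0\le i\le N$, so that $s_N=h^{5/4}/2$.

For $i=1,\dots,N$, take independent right-continuous Markov chains, started at $0$, with states $0$ and $(\ell,\pm)$, where
$$\ell\in\{2^{-n-k}s_{i-1}:1\le k\le n\}.$$
Chain $i$ jumps from $0$ to each $(\ell,\pm)$ at rate $p/(2\ell)$ and returns to $0$ at rate $1/\ell$. Let $w_i\in\{0,\pm1\}$ be its sign, and set $w=N^{-1}\sum_iw_i$. Write $E^i$ for $E$ computed from $w_i$. Let $\mathcal F_t$ be the usual filtration generated by the seed and the chains.

We need three estimates. Let $\pi_0$ and $\pi_\ell$ be the probabilities of state $0$ and of the pair $(\ell,\pm)$. By sign symmetry,
$$\mathbb E\,[w_i(t')w_i(t'')]=\sum_\ell\pi_\ell(t')e^{-(t''-t')/\ell}\qquad(t'\le t'').$$
With $\tau=T-t$, it follows that
$$\mathbb E\|E^i(t,T)\|^2\le \frac C\tau\sum_\ell\min\{\ell,\tau\}\sup_{[t,T]}\pi_\ell .$$
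From any state at time $t$, this gives
$$\mathbb E\|E^i(t,T)\|^2\le C2^{-n}s_{i-1}/\tau. \tag{13}$$

From state $0$ at time $t$, the equation $\dot\pi_\ell=(p\pi_0-\pi_\ell)/\ell$ gives $\pi_\ell\le p\min\{1,\tau/\ell\}$ on $[t,T]$. The lengths $\ell$ are dyadic, so for every $\tau$,
$$\mathbb E\|E^i(t,T)\|^2\le Cp\sum_\ell\min\{\ell/\tau,\tau/\ell\}\le Cp. \tag{14}$$

The chain is reversible because its graph is a star. Started from $0$, it therefore has nonincreasing $\pi_0$, by the spectral theorem. The same equation then gives $\pi_\ell\ge p\pi_0/2$ once a time $\ell$ has elapsed. Summing over $\ell$ shows that $\pi_0\le2/(np)=2p$ after the largest $\ell$. Any other state is left for $0$ after an exponential time with mean at most $2^{-n}s_{i-1}$. Hence, from any state,
$$\mathbb P\big(w_i(t+s)=0\mid\mathcal F_t\big)\le Cp\qquad(s\ge s_{i-1}/2). \tag{15}$$

**2. Reduction to a fixed capture time.** Call $t_m=mh$ a *gate* if
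$$D(t_m)\le(7+2K)h\qquad\text{and}\qquad \hat T(t_m)-t_m\in[h/2,3h].$$
After a gate, (1) gives $\dot x\ge\mu/2$ for a time $c$ independent of $h$. So $x\ge0$ on $[t_m+6h,t_m+c]$, and no gate lies in that interval. Consequently $[0,S]$ contains at most $CS$ gates.

Suppose $D(t^*)\le h^3$ for some $t^*\in[t_m+h,t_m+2h)$. By Lemma 2(i), $t_m$ is a gate and $T:=\hat T(t_m)=t^*+O(h^3)$. Thus $D(T)\le Ch^3$. Put $\alpha=(K_\star/N-K)/2>0$. For large $n$, Lemma 2(ii) gives
$$\|\zeta(t,T)+E(t,T)\|\le K+Ch^{1/2}\le K+\alpha/2\qquad(T-s_0\le t\le T-s_N). \tag{16}$$

It suffices to show that, given $\mathcal F_{t_m}$ at a gate, (16) has probability at most $Cp^N$. Under this conditioning, $T$ is fixed and $T-s_0\ge t_m$.

**3. Each chain forces an unlikely event.** Let $I_i=[T-s_{i-1},T-s_i]$. Except with probability $C2^{-n}$, the following hold for all $i$:

- (a) chain $i$ does not jump in $[T-s_i,T]$;
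- (b) $w_i$ vanishes somewhere in $I_i$;
- (c) $\|E^i(t,T)\|\le\alpha/2$ for $T-s_0\le t\le T-s_{i-1}$.

Properties (a) and (b) follow from the jump rates. For (c), note that $E^i$ is uniformly Lipschitz in $\log\tau$. Apply (13) and Chebyshev's inequality on a fine geometric grid of values $\tau\ge s_{i-1}$, and sum.

On $I_i$, define the continuous adapted process
$$\zeta^i(t)=\zeta(t,T)+\frac gN\sum_{j<i}w_j(T-s_{i-1}).$$
Let $\sigma_i$ be the first $t\in I_i$ with $w_i(t)=0$ and $\|\zeta^i(t)\|\ge K+2\alpha$. This is the time at which the pursuer commits itself.

Let $B_i$ be the event that either $w_i(T-s_i)=0$, or $\sigma_i$ exists and $\|E^i(\sigma_i,T)\|\ge\alpha$. In this definition, $E^i$ is computed with $w_i$ frozen after $T-s_i$, so $B_i\in\mathcal F_{T-s_i}$. Freezing changes $E^i$ with conditional probability at most $C2^{-n}$. By (15), and by (14) with the strong Markov property at $\sigma_i$,
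$$\mathbb P(B_i\mid\mathcal F_{T-s_{i-1}})\le Cp .$$
Hence $\mathbb P(B_1\cap\dots\cap B_N)\le Cp^N$.

We show that (16) and (a)–(c) imply every $B_i$. On $I_i$, the slower chains are constant up to $T$ by (a), and the faster ones are controlled by (c). Therefore
$$\|\zeta^i(t)+E^i(t,T)/N\|\le K+\alpha\qquad(t\in I_i). \tag{17}$$
Suppose $w_i(T-s_i)\ne0$. By (a) and (b), the current turn of $w_i$ began at some $t'\in(T-s_{i-1},T-s_i]$ and lasts until $T$. Then $E^i(t',T)=\pm g$, and (17) gives
$$\|\zeta^i(t')\|\ge2K_\star/N-K-\alpha=K+3\alpha .$$
Since $w_i=0$ just before $t'$, the time $\sigma_i$ exists. Evaluating (17) at $\sigma_i$ gives $\|E^i(\sigma_i,T)\|\ge N\alpha$, so $B_i$ occurs.

Thus (16) has conditional probability at most $Cp^N+C2^{-n}\le Cp^N$. Summing over the gates proves (12).

**4. Evasion for all time.** Take $N=1$. On $[k-1,k)$, run an independent copy of the signal with parameters $n_k$ and $h_k$. Put $r_0=D(0)$ and $r_k=h_k^3$. Choose $n_k$ successively so that $Cn_k^{-1/2}\le2^{-k}\varepsilon$ and $(3+K)h_k<r_{k-1}$.

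By (12), with probability at least $1-\varepsilon$ we have $D>r_k$ on $[k-1+h_k,k]$ for every $k$. The Lipschitz bound then keeps $D$ positive on each $[k-1,k-1+h_k]$. This proves statement 1.

**5. Deterministic pursuers.** Fix a small $h$. Let the evader go straight, except after times $t$ at which $\hat T(t)=t+h$ and $D(t)\le(7+2K)h$. At such a time it chooses a sign with $\|\zeta(t,t+h)\pm g\|\ge\|g\|$ and holds $w=\pm1$ for a time $h$. As in Part 2, these times are at least $c>h$ apart. Against a deterministic strategy, this prescription defines one fixed signal.

For small $h$, we have $D>h^3$ on $[0,2h]$. Suppose $D(t^*)\le h^3$ at a later time. Lemma 2(i) produces a triggering time $t=t^*-h+O(h^3)$. Lemma 2(ii) then gives $2K_\star=\|g\|\le K+Ch$, which is false for small $h$. This proves statement 3 with $r=h^3$. ∎

## 5. The cost of accuracy below the threshold

Below $K_\star$, a deterministic pursuer can be held off by a fixed margin. A randomizing pursuer cannot, however small its steering limit.

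**Theorem 3.** *Let $0<K<K_\star$, and fix an initial configuration with $\rho_0>0$. Put $N=\lceil K_\star/K\rceil-1$, so that $N\ge K_\star/(2K)$. For all sufficiently small $r>0$,*
$$c\,\big(\log\tfrac1r\big)^{N/2}\ \le\ V(r)\ \le\ C\,\big(\log\tfrac1r\big)^{C_0/K},$$
*where $C_0$ is an absolute constant and $c,C$ do not depend on $r$.*

**Proof.**

**1. Lower bound.** Take the largest $n$ with $h^3=2^{-36Nn}\ge r$. For small $r$, we have $D>h^3$ on $[0,h]$. With $S=n^{N/2}/(2C)$, estimate (12) gives $\mathbb P(T_r\le S)\le1/2$. So every strategy has $\mathbb E\,T_r\ge S/2$ on average over the random signal, and $V(r)\ge S/2$.

**2. A rule that guesses the rough scales.** Take $q=\lambda=1/2$ in Lemma 1(iii). Then $A$, $b$ and $\|\cdot\|_*$ involve no parameters.

With $\beta_j$ as in Lemma 6, we have $|F_j|\le9\beta_{j-1}(T)$ for $j\ge1$. To see this, subtract from $w$ its mean on $[T-\tau_{j-1},T]$, which leaves $F_j$ unchanged, and integrate by parts.

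Choose $\varepsilon=c_1K<1$, with $c_1$ absolute, so that $|p|\le9\varepsilon$ implies $\|p\|_*,\|Ap\|_*\le K/12$. Let $k$ and $L$ be as in Lemma 6.

The rule selects $2k+1$ blocks of $L$ consecutive steps, with starting points independent and uniform in $\{0,\dots,n\}$. Inside the blocks, it draws $u_j$ uniformly from $[-K,K]$. Elsewhere it applies $\phi(Y_j)$, clipped to $[-K,K]$.

**3. Upper bound.** By Lemma 6, for a set of $T$ of measure at least $c(n+2)^{-k}$, the steps $j\le n$ with $|F_j|>9\varepsilon$ can be covered by $2k+1$ blocks. The rule selects such a cover with probability at least $(n+1)^{-2k-1}$.

Suppose that it does, and that $\|Z_j\|_*\le K/2$. Outside the blocks, (2) and (4) give
$$\|Z_{j+1}\|_*\le\tfrac12\Big(\tfrac K2+\tfrac K{12}\Big)+\tfrac K{12}+\tfrac K{12}\le\tfrac K2 .$$
Inside a block, $\|Z_{j+1}\|_*\le K/2$ whenever $\|b\|_*|u_j-\phi(Z_j)|\le K/12$. This event has probability bounded below, and it is needed at most $(2k+1)L$ times.

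The rule therefore holds for $n$ steps with $p_1p_2\ge c(n+2)^{-3k-1}$. Since $K<K_\star<2$, we have $3k+1\le C_0/K$. Apply Lemma 3 with $n=\lceil\log_2(C/r)\rceil$. ∎

## 6. Conclusion

For constant-speed unicycles, a blind evader and a randomizing pursuer, the critical steering ratio for directional capture is $K_\star=(\mu+\sqrt{1+\mu^2})/2$. Above it, capture is exact and global. Below it, the evader can prevent exact capture with high probability, but can postpone accuracy $r$ only for an expected time polylogarithmic in $1/r$.

We have not settled exact capture at $K=K_\star$, the exact exponent in Theorem 3, or the threshold for a pursuer that also varies its speed.

## Appendix A. Terminal geometry

**Lemma 1.**

*(i) For $R>0$, $\|p\|\le R$ if and only if $2R|2p_1-p_2|+p_2^2\le R^2$. In particular, $\|g\|=2K_\star$. Moreover, $\|A^{-1}p\|\le\|p\|$.*

*(ii) Let $|f|\le1$, $m=\int_0^1f$ and $E=\int_0^1(a\sigma,1)f(\sigma)\,d\sigma$. If $|m-M|\le|m|+\eta$ with $\eta\ge0$, then $\|E-Mg\|\le2K_\star(1+\eta)$.*

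*(iii) For each $\lambda\in(0,1)$, there are a norm $\|\cdot\|_*\ge\|\cdot\|$ and a Borel function $\phi$ satisfying (4). Given $\eta>0$, we have $\|\cdot\|_*\le(1+\eta)\|\cdot\|$ if first $q$, and then $\lambda$, is taken close enough to $1$.*

**Proof.** (i) Among functions $|f|\le1$ with mean $m$, the moment $s=\int_0^1(2\sigma-1)f$ is extremized by those with values $\pm1$ and a single switch. Hence $s$ ranges over $|s|\le(1-m^2)/2$, and
$$P=\{p:\ 2|2p_1-p_2|+p_2^2\le1\}.$$
For $p=g$, the criterion reads $R^2\ge2\mu R+1$, whose least positive solution is $2K_\star$. Finally, $A^{-1}P$ is the subset of $P$ generated by functions supported in $[0,q]$.

(ii) Moving $M$ toward $m$ by at most $\eta$ reduces the claim to $\eta=0$. Let $p=E-Mg$. Then $p_2=m-M$ and $2p_1-p_2=as-\mu p_2$, where $|p_2|\le|m|\le1$ and $|s|\le(1-p_2^2)/2$.

For $R=2K_\star$ we have $1/R=\sqrt{1+\mu^2}-\mu\ge a$. Therefore
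$$2R|as-\mu p_2|+p_2^2\le aR(1-p_2^2)+2\mu R+p_2^2\le1+2\mu R=R^2 .$$

(iii) Let $\|\cdot\|_*$ have the unit ball
$$P_*=\Big\{\sum_{i\ge0}\lambda^iA^{-i-1}b\,f_i:\ |f_i|\le1\Big\},\qquad A^{-i-1}b=\int_{q^{i+1}}^{q^i}(\sigma,1)\,d\sigma .$$
This is a symmetric convex body contained in $P$. If $p\in P_*$ has coefficients $f_i$, then $Ap-bf_0\in\lambda P_*$. By homogeneity, (4) has a solution for each $p$; let $\phi(p)$ be the least one.

The support function of $P_*$ is
$$\sum_i\lambda^i\Big|\int_{q^{i+1}}^{q^i}l\cdot(\sigma,1)\,d\sigma\Big| .$$
For $q$ and then $\lambda$ near $1$, it is uniformly close on $|l|=1$ to $\int_0^1|l\cdot(\sigma,1)|\,d\sigma$, the support function of $P$. ∎

**Lemma 2.** *Let $0<\tau\le1/(2+K)$ and $\Lambda\ge1$.*

*(i) If $|x(T)|\le\Lambda\tau^3$, $|y(T)|\le\Lambda\tau^2$ and $|\theta(T)|\le\Lambda\tau$, then $|\hat T(t)-T|\le C(\Lambda)\tau^3$ at all times $t\in[T-3\tau,T]$ of the motion.*

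*(ii) If $D(T)\le\tau$ and $t=T-\tau$, then*
$$\|\zeta(t,T)+E(t,T)\|\le K+C\big(D(T)/\tau^2+\tau^2\big).$$

**Proof.** (i) On this interval, $\theta$ and $\rho$ are $O(\tau)$. By (1), $y=O(\tau^2)$, and then $\dot x=\mu+O(\tau^2)$. Integrate from $t$ to $T$.

(ii) Use inertial axes that coincide with the evader's frame at time $t$. Both headings are $O(\tau)$ on $[t,T]$, so
$$(y_{\rm p}-y_{\rm e})(T)=y(t)+\tau\theta(t)+\int_t^T(T-s)(u-aw)\,ds+O(\tau^4),$$
$$\theta(T)=\theta(t)+\int_t^T(u-w)\,ds .$$
Both left sides are at most $D(T)$ in absolute value. Dividing by $\tau^2$ and $\tau$ shows that $\zeta+E$ differs by the stated error from $\int_0^1(\sigma,1)u(T-\sigma\tau)\,d\sigma\in KP$. ∎

## Appendix B. Time dilation with a random endogenous clock

The dilated model treats $T$ as given and uniformly distributed. The actual capture time depends on both vehicles' future steering, and could in principle be driven into a null set of unfavorable times. The pursuer prevents this by using only a rounded value of its predicted capture time at each step.

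**Lemma 3.** *Fix $q$ and $\varepsilon$. There is a constant $C$ with the following property. Suppose a rule holds for $n\le\infty$ steps with odds $(p_1,p_2)$. Then some strategy, from every configuration with $\rho_0>0$ and against every signal, reaches $D\le Cq^n$ in expected time at most*
$$C\Big(\rho_0+\frac1{p_1p_2}\Big),$$
*almost surely with $\rho>0$ at all earlier times. For $n=\infty$, this is directional capture.*

**Proof.** *Step 1 (Attempts).* Let $R=1/K$. Two poses at distance $s$ are joined by a left arc, a segment and a left arc, of total length at most $s+(2+4\pi)R$. Adding one full circle of radius at least $R$ realizes any duration of at least $s+21R$. Call such an open-loop flight a *leg*.

Before each leg, spend the time $\min\{\rho,1\}/4$ on three straight segments with distinct headings, joined by fixed arcs that restore the original heading. Choose the three lengths uniformly subject to a fixed sum. No contact is possible in this time.

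The planned leg is then flown unchanged. It is thereby translated by a random vector that has a density and has length at most $1/4$. Contact during the leg requires this vector to lie on a fixed Lipschitz curve, which has probability zero.

An *attempt* has three phases.

1. While $\rho>R_0$, fly a leg of duration $\rho+21R$ to the evader's present position. For large $R_0$, each such leg multiplies the range by at most $(1+a)/2$.
2. Fly a leg of fixed duration $S$ to a pose with uniform heading and with position uniform in the disc of radius $a(S+1)+2$ about the evader's present position. A large enough $S$ permits this because $a<1$.
3. Play the endgame of Step 2.

An attempt lasts at most $C(1+\rho)$ and ends with $\rho\le C$. Given the history at the start of phase 2, the arrival time is fixed, and the arrival pose has density at least $c$ on the poses within distance $1$ of the evader. It therefore suffices to show that the endgame makes no premature contact and succeeds with conditional probability at least $cp_1p_2$. Failed attempts are repeated with fresh seeds.

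*Step 2 (The endgame).* Let $h$ be a small constant. Shift time so that the arrival is at $t_{-1}=-2h$, and take inertial axes equal to the evader's frame at that instant.

In this proof, $\tau_j=hq^j$. The quantities $M_j[T]$, $F_j[T]$ and $d_j[T]$ are formed with these $\tau_j$, which amounts to rescaling the signal. Draw $\chi$ uniformly from $[0,1]$, and let $\Gamma_j=\tau_j^2(\mathbb Z+\chi)$.

At time $t_j$, the pursuer abandons the attempt unless
$$D(t_{-1})\le\sqrt h,\quad \hat T(t_{-1})\in[-h/2,2h]\qquad(j=-1),$$
$$|\hat T(t_j)-\bar T_{j-1}|\le2\tau_{j-1}^2,\quad |Y_j|\le2K+3\qquad(j\ge0).$$
If the test is passed and $j<n$, it rounds $\hat T(t_j)$ down to $\bar T_j\in\Gamma_j$. It then holds $u=u_j$ until $t_{j+1}:=\bar T_j-\tau_{j+1}$.

Here $u_{-1}=0$. For $j\ge0$, the rule supplies $u_j$ from the alarms $\mathcal A=\{i\ge0:|d_i[\bar T_i]|>\varepsilon\}$ and the observations
$$Y_j=-\Big(\frac{Q_j}{\tau_j^2},\frac{\theta(t_j)}{\tau_j}\Big)+M_j[\bar T_{j-1}]\,g,\qquad Q_j=\big(y_{\rm p}-y_{\rm e}+\tau_j(\sin\theta_{\rm p}-a\sin\theta_{\rm e})\big)(t_j).$$
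Both $Y_j$ and $\mathcal A\cap[0,j)$ are known at time $t_j$.

While the tests are passed, the $t_j$ increase and stay below $3h$, and $\dot x=\mu+O(\sqrt h)$. Hence
$$x(t_{j+1})=-\mu\tau_{j+1}+O(\sqrt h\,\tau_j)<0,$$
so no contact occurs during a step. Passing the test at $t_j$, $j\ge0$, also gives $D(t_j)\le C\tau_j$. The attempt therefore succeeds if all tests up to $n$ are passed.

*Step 3 (A rehearsal with known $T$).* Fix $T\in[0,h]$ and $\chi$. Run the endgame without tests, rounding $T$ itself in place of $\hat T(t_j)$. If $n<\infty$, put $u=0$ after $t_n$. The controls in this *rehearsal* do not depend on the arrival coordinate $\xi=x_{\rm p}(-2h)$.

Put $Z_j=Y_j+F_j[T]$. The map from the arrival data $(y_{\rm p},\theta_{\rm p})$ to $(Q_0,\theta(t_0))$ preserves area. Hence $|Z_0|\le\varepsilon$ on a set of area $\pi\varepsilon^2h^3$. For data in this set, $y_{\rm p}-y_{\rm e}=O(h^2)$ and both headings are $O(h)$ throughout.

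The function $Q(t)=y_{\rm p}-y_{\rm e}+(T-t)(\sin\theta_{\rm p}-a\sin\theta_{\rm e})$ satisfies
$$\dot Q=(T-t)\big(u-aw+O(h^2)\big).$$
Since $|T-t_j-\tau_j|\le\tau_{j-1}^2$, we have
$$Q_j=Q(t_j)+O(h\tau_j^2),\qquad M_j[\bar T_{j-1}]=M_j[T]+O(h),\qquad d_j[\bar T_j]=d_j[T]+O(h).$$
Integrating $\dot Q$ and $\dot\theta$ over $[t_j,t_{j+1}]$ and using (3) gives
$$Y_{j+1}=AY_j-bu_j+d_j[T]+O(h).$$
This is (2) with $|e_j|\le Ch$. For small $h$, we have $|e_j|\le\varepsilon$, and $\mathcal A$ is an alarm set that does not depend on the controls.

By hypothesis, for a set of $T$ of measure at least $p_1h$, the rehearsal keeps $\|Z_j\|\le K$ for all $j\le n$ with probability at least $p_2$. Call such a rehearsal *successful*. It has $|Y_j|\le2K+3$ for all $j\le n$.

*Step 4 (From rehearsals to endgames).* For a successful rehearsal, let $\xi(T)=O(h)$ be the arrival coordinate that makes $x(T)=0$. Then $y(T)=O(\tau_n^2)$ and $\theta(T)=O(\tau_n)$, where $\tau_\infty=0$. Lemma 2(i) gives
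$$|\hat T(t_j)-T|\le C_1\tau_j^3\qquad(-1\le j\le n), \tag{18}$$
with $C_1$ independent of $h$ and $n$.

Call $T$ *regular* if ${\rm dist}(T,\Gamma_j)>2C_1\tau_j^3$ for all $j\ge-1$. A fixed $T$ is irregular with probability at most $\sum_j4C_1\tau_j\le1/2$.

For regular $T$, (18) shows that $\hat T(t_j)$ and $T$ round to the same point. By induction, the actual endgame started from $\xi(T)$ reproduces the rehearsal and passes every test.

Now fix $\chi$, the rule's seed and the arrival data $(y_{\rm p},\theta_{\rm p})$. Let $H$ be the set of regular $T$ whose rehearsal has $|Z_0|\le\varepsilon$ and is successful. We claim that
$$|T-T'|\le\frac2\mu\,|\xi(T)-\xi(T')|\qquad(T,T'\in H). \tag{19}$$

Let $j<n$ be the first index at which $T$ and $T'$ round differently. Up to the common time $t_j$, the two pursuer paths are translates of each other. So (18) gives
$$|T-T'|\le|\xi(T)-\xi(T')|/\mu+2C_1\tau_j^3 .$$
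A point of $\Gamma_j$ separates $T$ from $T'$, so $|T-T'|\ge4C_1\tau_j^3$ by regularity, and (19) follows. If there is no such index, the paths are translates throughout, and (19) follows from $\dot x\ge\mu/2$.

By (19), $H$ is a Lipschitz image of a set of winning coordinates $\xi$. The winning coordinates therefore have measure at least $\mu|H|/2$. By Fubini's theorem, the attempt succeeds with probability at least
$$c\cdot\tfrac\mu2\cdot p_1h\cdot\tfrac12\cdot\pi\varepsilon^2h^3\cdot p_2 .$$
The choice of $h$ did not involve $n$, $p_1$ or $p_2$. ∎

## Appendix C. Disturbance budgets across scales

In this appendix, $W$ is a primitive of $w$, and $m(s,t)=(W(t)-W(s))/(t-s)$ is its chord slope.

**Lemma 4 (Square budget).** *Every signal satisfies $\int_0^1\sum_{j\ge0}|d_j|^2\,dT\le C(q)$.*

**Proof.** By (3), $d_j=\int\psi(\sigma)w(T-\sigma\tau_j)\,d\sigma$, where $\psi$ has bounded variation and is supported in $[q,1/q]$. Also $\int\psi=0$, because $F_j=0$ for constant $w$. Hence $|\hat\psi(\omega)|\le C\min\{|\omega|,1/|\omega|\}$, and $\sum_j|\hat\psi(\tau_j\omega)|^2\le C$. Extend $w$ by zero outside $[-2,1]$ and apply Plancherel's theorem. ∎

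The next two proofs use the following form of the rising-sun argument. Let $f$ be Lipschitz on an interval, with $f'\le B$ for some $B>0$, and let $f^*$ be its running maximum. Then $f^*$ is $B$-Lipschitz and is locally constant where $f<f^*$. Therefore
$$\big|\{f=f^*\}\cap[s,t]\big|\ge\big(f^*(t)-f^*(s)\big)/B. \tag{20}$$

**Lemma 5 (Favorable capture times).** *For each $\eta\in(0,1)$ there are $\varepsilon_0,c_0>0$ such that every signal admits a measurable set $G\subset(0,1)$, with $|G|\ge c_0$, having the following property. If $T\in G$, $0<\ell\le T$, $M\in\mathbb R$, and*
$$\sup_{0\le\tau\le\ell}|W(T)-W(T-\tau)-M\tau|\le\varepsilon_0\ell,$$
*then for every $\tau\in(0,\ell]$, the slope $m=m(T-\tau,T)$ satisfies $|m-M|\le|m|+2\eta$.*

*Interpretation.* Seen from a time in $G$, a turn that looks steady at one scale may tighten at finer scales, but it is never appreciably reversed.

**Proof.** Replacing $w$ by $-w$ if necessary, assume $W(1)\ge W(0)$. Let $n=\lfloor2/\eta\rfloor$ and $c_0=\frac12(\eta/2)^{n+1}$. Put $\varepsilon_1=c_0/(2n+2)$ and $\varepsilon_0=\varepsilon_1/3$.

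*Step 1 (Levels).* An open interval $I\subset(0,1)$ is *flat with slope $M$* if
$$|W(t)-W(s)-M(t-s)|\le\varepsilon_1|I|\qquad\text{for all }s,t\in I.$$
Let $U_0=(0,1)$. For $k\ge1$, let $U_k$ be the union of the flat intervals with a slope of at least $k\eta$. These open sets decrease with $k$, and $U_{n+1}$ is empty.

If $J$ is a component of $U_k$ with $k\ge1$, then
$$W(t)-W(s)\ge k\eta(t-s)-2\varepsilon_1|J|\qquad(s<t\text{ in }\bar J). \tag{21}$$
Indeed, cover $[s,t]\subset J$ by a minimal finite family of the defining flat intervals. These lie in $J$ and cover no point more than twice. Cut $[s,t]$ into consecutive pieces, one in each interval, and add the estimates. Endpoints follow by continuity.

*Step 2 (Records).* On a component $J$ of $U_k$, let $f(t)=W(t)-(k-1)\eta t$, with $f^*$ taken from the left end of $J$. Let $R_k\subset U_k$ be the set where $f=f^*$. Thus $T\in R_k$ means that $m(t,T)\ge(k-1)\eta$ for all $t<T$ in $\bar J$.

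For $k\ge1$ and $J_0=(s,t)\subset J$, (21) gives
$$f^*(s)\le f(s)+2\varepsilon_1|J|,\qquad f(t)\ge f(s)+\eta|J_0|-2\varepsilon_1|J| .$$
By (20) with $B=2$,
$$|R_k\cap J_0|\ge\tfrac\eta2|J_0|-2\varepsilon_1|J|. \tag{22}$$
For $k=0$, this holds with $J_0=J$, because $W(1)\ge W(0)$.

*Step 3 (Records at all levels).* Let $G_k$ be the set of $T\in U_k$ that lie in $R_i$ whenever $i\ge k$ and $T\in U_i$. For the same pairs $J_0\subset J$ as in (22), we claim that
$$|G_k\cap J_0|\ge(\eta/2)^{n+1-k}|J_0|-2(n+1-k)\varepsilon_1|J|. \tag{23}$$
This is vacuous for $k=n+1$, and we argue by downward induction.

The part of $R_k\cap J_0$ outside $U_{k+1}$ lies in $G_k$. Let $J'$ be a component of $U_{k+1}$ that meets $R_k\cap J_0$. Put
$$s'=\inf(R_k\cap J_0\cap J'),\qquad J_0'=J_0\cap J'\cap(s',1).$$
Then $f(s')=f^*(s')$ and $|J_0'|\ge|R_k\cap J_0\cap J'|$.

If $T\in G_{k+1}\cap J_0'$, then $m(t,T)\ge k\eta$ for all $t\in[s',T)$. Hence $f(T)=f^*(T)$, and $T\in G_k$. Summing the induction hypothesis over the disjoint intervals $J'\subset J$ gives
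$$|G_k\cap J_0|\ge(\eta/2)^{n-k}|R_k\cap J_0|-2(n-k)\varepsilon_1|J| .$$
Together with (22), this proves (23). In particular, $G:=G_0$ has measure at least $c_0$.

*Step 4 (Conclusion).* Let $T$, $\ell$, $M$ and $m$ be as in the statement. Since $T\in R_0$, all chords ending at $T$ have slope at least $-\eta$. Taking the chord of length $\ell$ gives $M\ge-\eta-\varepsilon_0\ge-2\eta$.

We also have $m\ge M-2\eta$. This is clear if $M<\eta$. Otherwise, $(T-\ell,T+\kappa)$ is flat with slope $M$ for small $\kappa>0$. It then lies in $U_k$ with $k=\lfloor M/\eta\rfloor$, and $T\in R_k$ gives $m\ge(k-1)\eta\ge M-2\eta$.

Thus $-2\eta\le m-M\le|m|+2\eta$. ∎

For the last lemma, let $\tau_j=2^{-j}$ and
$$\beta_j(T)=\frac1{\tau_j}\sup_{0\le\tau\le\tau_j}\big|W(T)-W(T-\tau)-m(T-\tau_j,T)\,\tau\big| .$$
The function $\beta_j$ is Lipschitz with constant $4/\tau_j$.

**Lemma 6 (Few rough scales).** *Let $\varepsilon\in(0,1)$ and $n\ge0$, and put*
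$$k=\lfloor8/\varepsilon\rfloor+1,\qquad L=\lceil\log_2(32/\varepsilon^2)\rceil+1,\qquad \kappa=\frac{\varepsilon^2}{288(n+2)} .$$
*For every signal, there is a set of $T\in[0,1]$ of measure at least $\kappa^k$ on which $\{0\le j\le n:\beta_j(T)>\varepsilon\}$ is covered by $2k$ blocks of $L$ consecutive integers.*

**Proof.** We prove the following claim by induction on $i$.

*If $J\subset[0,1]$ has chord slope $s>1-i\varepsilon/4$, then on a subset of $J$ of measure at least $\kappa^i|J|$, the indices $j\le n$ with $\tau_j\le|J|$ and $\beta_j>\varepsilon$ are covered by $2i$ blocks.*

The claim is vacuous for $i=0$. The case $i=k$, $J=[0,1]$ is the lemma.

Apply (20) to $f(t)=W(t)-(s-\varepsilon/4)t$ on $J$, with $B=9/4$. Its record set has measure at least $\varepsilon|J|/9$. Discard the points within $\ell:=\varepsilon|J|/18$ of the left end of $J$.

For each remaining $T$, let $j(T)$ be the least $j\le n$ with $\tau_j\le\ell$ and $\beta_j(T)>\varepsilon/2$, or $\infty$ if there is none. The function $j(T)$ is constant on some set $H$ of measure at least $\ell/(n+2)$.

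If this constant is $\infty$, one block covering the scales in $(\ell,|J|]$ suffices on $H$, and the claim follows.

Otherwise, let $\tau$ be the common value of $\tau_{j(T)}$. Choose a maximal $2\tau$-separated subset of $H$; it has at least $|H|/(4\tau)$ points. For each of its points $T$, the chord on $[T-\tau,T]\subset J$ has slope $m\ge s-\varepsilon/4$. At some point, $W$ deviates from this chord by more than $\varepsilon\tau/2$.

That point cuts $[T-\tau,T]$ in two. On one piece $J'$, the increment of $W$ exceeds $m|J'|+\varepsilon\tau/2$. So $J'$ has slope greater than $s+\varepsilon/4$ and length at least $\varepsilon\tau/4$. The intervals $J'$ are disjoint, and their total length is at least $\varepsilon|H|/16\ge\kappa|J|$.

Apply the induction hypothesis to each $J'$, and let $T'$ be any resulting point. Since $|T'-T|\le\tau$, we have
$$\beta_j(T')\le\varepsilon/2+4\tau/\tau_j\le\varepsilon\qquad\text{whenever }8\tau/\varepsilon\le\tau_j\le\ell .$$
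The only scales not yet accounted for lie in $(\ell,|J|]$ or in $(\varepsilon\tau/4,8\tau/\varepsilon)$. Two more blocks cover them. ∎
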